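# Exponential Communication Cost of Dynamic Event-Triggered Newton-Raphson Energy Management Under Mode Switching

Claude

*Autonomous unpublished manuscript*

***Abstract*—Li, Gao, Gao, Zhang and Zhou proposed a distributed Newton-Raphson algorithm for multi-energy systems in islanded and network-connected operation, with a dynamic event trigger intended to save messages. This paper determines the worst-case cost of that trigger. Fix the graph, admissible trigger parameters, the initial trigger variables, and curvature bounds common to all participants. Over bounded instances and initial states, the worst-case number of broadcasts needed to bring the supply-demand mismatch below ε is exp(Θ(1/ε)). One islanding event attains the lower bound on every connected graph. On bounded-degree expanders, the cost is exponential in the number of participants at a fixed small tolerance. Furthermore, on a symmetric power-heat-gas ring, the static trigger uses O(log(1/ε)) broadcasts while the dynamic trigger uses exp(Ω(1/ε)). Finally, adding one local term to the threshold gives a uniform minimum inter-event time and polynomial cost. The lower bounds concern continuously monitored triggers without an enforced waiting time.**

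***Index Terms*—Dynamic event triggering, lower bound, islanding, Newton-Raphson, multi-energy systems.**

## I. Introduction

In distributed energy management, participants exchange price estimates until supply meets demand. Initialization-free price dynamics [2] suit systems that switch between islanded and network-connected modes, because nothing has to be reset at the switch. Li et al. [1] combined such dynamics with a local Newton flow and a dynamic event trigger. Their trigger belongs to the family introduced by Girard [3] and adapted to networks in [4]. They prove a lower bound on inter-event times that decays exponentially with time [1, eq. (82)]. They also argue that the dynamic trigger gives longer intervals than its static limit [1, Remark 3].

Neither statement says how many messages a given accuracy costs. The comparison proved in [3, Proposition 2.3] concerns only the next event from a common state, and the advantage over a whole run is supported there by simulation.

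Several limitations of event triggering are known. The closest is due to Borgers and Heemels [5], who showed that arbitrarily small disturbances can destroy the minimum inter-event time of relative thresholds. Meister et al. [6] showed that periodic sampling can outperform a threshold rule in large noisy consensus networks. Gleizer and Mazo [7] exhibited chaotic event sequences. On the positive side, a minimum inter-event time can be obtained from timers, clock-like variables or periodic checking [8]–[10], and recently from dynamic triggers for distributed observers [11].

To our knowledge, earlier work gives neither an exponential lower bound on the cost of solving a noise-free allocation problem with these triggers, nor an unbounded loss of the dynamic trigger against the static one. This paper proves both.

The cause is a gap in the merit order. While the price crosses such a gap, every device rests at a limit and all price estimates drift together. The trigger threshold is fed by disagreement between neighbors, which dies out exponentially, while the drift continues. The drift thus acts like the disturbance in [5], but it is generated by the optimization problem itself. The contributions are as follows.

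1) On every connected graph with $n$ participants, losing a small import $\delta$ can force each participant to broadcast $\exp(\Omega(n/\delta))$ times. This holds for every schedule that respects the triggering inequality of [1], including static triggers and exponentially decaying thresholds such as those of [12].

2) With common curvature bounds, the mismatch decays as $O(1/t)$ and the dynamic trigger uses $\exp(O(1/\varepsilon))$ broadcasts. Thus the exponent in the lower bound has the right order.

3) On a symmetric ring, for every admissible parameter choice that makes the trigger dynamic, replacing the static trigger by the dynamic one can raise the cost from logarithmic to exponential in $1/\varepsilon$.

4) A small drift term in the threshold makes the cost polynomial. Sufficiently fast periodic sampling does the same.

## II. System Model and Problem Formulation

### A. Double-Mode Energy Management

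Consider $n\ge2$ participants and $m$ energy carriers. After changing the sign of the schedulable loads, the problem of [1] is

$$\min\sum_i W_i(x_i)\quad\text{s.t.}\quad\sum_i(x_i-d_i)=0,\quad x_i\in\Omega_i. \tag{1}$$

Each $\Omega_i\subset\mathbb R^m$ is compact and convex, and $W_i$ is $C^2$ with $\mu I\preceq\nabla^2W_i\preceq MI$ on $\Omega_i$, where $\mu>0$. The main network (MN) agent is a participant in network-connected mode and is removed at islanding.

For a price $p\in\mathbb R^m$, let $W_i^*(p)=\max_{x\in\Omega_i}\{p^Tx-W_i(x)\}$, and let $X_i(p)=\nabla W_i^*(p)$ be the maximizer. Strong convexity gives

$$(X_i(p)-X_i(p'))^T(p-p')\ge\mu\|X_i(p)-X_i(p')\|^2. \tag{2}$$

In particular, $X_i$ is $1/\mu$-Lipschitz. The mean surplus $g(p)=\frac1n\sum_i(X_i(p)-d_i)$ is the gradient of a convex function $F$. We assume that $g(p^*)=0$ for some $p^*$, so that $x^*=X(p^*)$ solves (1).

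The communication graph is undirected and connected. Its neighbor sets are $\mathcal N_i$, and its Laplacian $L$ has nonzero eigenvalues $\lambda_2\le\dots\le\lambda_n$. Kronecker products with $I_m$ are suppressed. We write $\bar y=\frac1n\sum_iy_i$ and $\Pi y=y-\mathbf 1\bar y$.

### B. Algorithm and Triggering Mechanisms

Let $\hat y_i,\hat z_i$ be the values last broadcast by participant $i$. The algorithm is

$$H_i(x_i)\dot x_i\in\hat y_i-\nabla W_i(x_i)-N_{\Omega_i}(x_i), \tag{3}$$

$$\dot y=-L\hat y-L\hat z+d-x,\qquad\dot z=L\hat y. \tag{4}$$

Here $N_{\Omega_i}$ is the normal cone, and $H_i=\nabla^2\psi_i$ for a $C^2$ function $\psi_i$ with $\mu I\preceq H_i\preceq MI$. The Newton flow has $\psi_i=W_i$. Inclusion (3) is the form used in the analysis of [1, eq. (52)]. All our examples have $\psi_i=W_i$, separable costs and box constraints, so (3) is the Newton flow stopped at the bounds.

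Define

$$E_i=\vartheta_{3,i}\|\hat y_i-y_i\|^2+\vartheta_{4,i}\|\hat z_i-z_i\|^2,$$

$$Y_i=\tfrac14\sum_{j\in\mathcal N_i}\|\hat y_i-\hat y_j\|^2+\sigma\|\dot y_i\|^2, \tag{5}$$

$$\dot Q_i=-\vartheta_1Q_i+\vartheta_2(Y_i-E_i),\qquad Q_i(0)\ge0. \tag{6}$$

The *dynamic trigger* broadcasts whenever the inequality

$$\vartheta_5(E_i-Y_i)\le Q_i \tag{7}$$

is about to fail. The *static trigger* does so for $E_i\le Y_i$. In [1], $\sigma=0$, and we take $\sigma=0$ unless stated otherwise.

The parameters are *admissible* if $\vartheta_1,\vartheta_5>0$, $0\le\vartheta_2\le1$, and

$$\theta:=\vartheta_1-\frac{1-\vartheta_2}{\vartheta_5}>0,\qquad\vartheta_{3,i}\ge\frac1{2\mu}+5|\mathcal N_i|,\qquad\vartheta_{4,i}\ge4|\mathcal N_i|. \tag{8}$$

This includes every choice in [1, Theorem 1] for which $\mu,\vartheta_1,\vartheta_2,\vartheta_5$ are common to the participants. Admissibility is assumed throughout.

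A *run* is a locally absolutely continuous solution with finitely many broadcasts in bounded time. It is *compliant* if (7) always holds, however the broadcast times are chosen. In a compliant run,

$$Q_i(t)\ge Q_i(0)e^{-\beta t},\qquad\beta=\vartheta_1+\vartheta_2/\vartheta_5. \tag{9}$$

Runs of both triggers are compliant. So are runs with exponentially decaying error thresholds: take $\vartheta_2=0$ and choose $\vartheta_1,\vartheta_5,Q_i(0)$ to match the threshold.

### C. Communication Cost

The *mismatch* is $\|\sum_i(x_i-d_i)\|$. Let $T_\varepsilon$ be the earliest time after which it stays at most $\varepsilon$. Let $N_\varepsilon$ be the number of broadcasts in $[0,T_\varepsilon]$.

Put $Z(p)=L^+(d-X(p))$, where $L^+$ is the pseudoinverse, and define

$$\mathcal D_p=\|x-X(p)\|^2+\|\Pi y\|^2+\|\Pi z-Z(p)\|^2+\sum_iQ_i,$$

$$R^2=\mathcal D_{\bar y}+n\|g(\bar y)\|^2,$$

$$A^2=\mathcal D_{p^*}(0)+n\|\bar y(0)-p^*\|^2+\sum_i\|\nabla W_i(x_i^*)-p^*\|^2.$$

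Thus $R$ is an optimality residual, and the mismatch is at most $\sqrt{2n}\,R$. The number $A$ measures the instance and the initial state.

Unless stated otherwise, positive constants $c,C,c_0,C_0$ depend only on $\mu,M,\lambda_2,\lambda_n$ and the trigger parameters. The values of $c$ and $C$ may change between occurrences.

## III. Bounds on the Communication Cost

### A. Lower Bound

A *plateau* is a set $P$ of prices on which every $X_i$ is constant. Its *drift* $v$ is the value of $-g$ on $P$.

*Theorem 1:* Let $P$ be a plateau with drift $v\ne0$, and suppose that a compliant run has $\bar y(t)\in P$ on $[0,T]$. There are constants $C_0$ and $\nu_0=\nu_0(\mu,M,\lambda_2)>0$ with the following property. Put $\nu=\frac12\min\{\theta,\nu_0\}$, and take any positive $\rho\ge C_0\sqrt{\mathcal D_{\bar y(0)}(0)}$. Then on $[0,T]$,

$$\|\hat y_i-\bar y\|\le\rho e^{-\nu t},\qquad\|x-X(\bar y)\|\le\rho e^{-\nu t},\qquad\|\bar y(t)-\bar y(0)-tv\|\le\rho. \tag{10}$$

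If a participant is silent on $(t,t')\subset[0,T]$, then

$$t'-t\le3\rho e^{-\nu t}/\|v\|. \tag{11}$$

Consequently, the number of broadcasts by each participant in $[0,T]$ is at least

$$\frac{\|v\|T}{6\rho}e^{\nu T/2}-1. \tag{12}$$

The proof is in Appendix B.

*Remark 1:* The bound holds for every choice of the matrices $H_i$ allowed in (3). Second-order information therefore cannot remove it.

### B. Matching Upper Bound

*Theorem 2:* Every compliant run satisfies $x(t)\to x^*$ and $R(t)\le CA/t$. Hence $T_\varepsilon\le C\sqrt nA/\varepsilon$. Under the dynamic trigger with all $Q_i(0)\ge q>0$, broadcasts do not accumulate, and

$$N_\varepsilon\le n\left(1+CAq^{-1/2}T_\varepsilon e^{\beta T_\varepsilon/2}\right). \tag{13}$$

The proof is in Appendix C. It does not use the convergence theorem of [1].

### C. Drift-Aware Trigger

Participant $i$ already computes $\dot y_i$, so taking $\sigma>0$ in (5) requires no further information.

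*Theorem 3:* Let $\vartheta_2>0$ and $Q_i(0)>0$, and let everyone broadcast at time zero. For every sufficiently small $\sigma>0$, the inter-event times of the dynamic trigger are at least a constant $h_0>0$. This constant depends only on the trigger parameters and the maximum degree. Moreover, $x(t)\to x^*$, and each participant makes

- at most $1+C\sqrt nA/\varepsilon$ broadcasts before the mismatch is first at most $\varepsilon$;
- at most $1+CnA^2/\varepsilon^2$ broadcasts up to time $T_\varepsilon$.

The same conclusions hold for periodic broadcasting with period $h_0$.

The proof is in Appendix D.

*Remark 2:* Uniform inter-event times are known for other designs [8]–[11], and bounding a hold error by the integral of the squared velocity is standard in sampled-data control [13]. Theorem 3 shows that the exponential cost comes from the threshold rather than from (3)–(4). We do not claim that its polynomial bounds are optimal among all triggers.

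## IV. Case Studies

Both case studies are analytical.

### A. Mode Switching

Take any connected graph on participants $1,\dots,n$ and one active carrier. For $0<\delta<1$, set $\Omega_i=[0,1]$ and

$$W_i(x)=\tfrac12x^2,\ \ d_i=1\ \ (i<n),\qquad W_n(x)=\tfrac12x^2+5x,\ \ d_n=\delta. \tag{14}$$

The MN agent is attached to one participant. It has $W_0(x)=\frac12x^2+2x$, $\Omega_0=[-1,1]$ and $d_0=0$.

In network-connected mode, the system imports $\delta$ at price $2+\delta$. After islanding, generator $n$ must supply this amount at price $5+\delta$. The interval $[1,5]$ is a plateau of the islanded system, with drift $\delta/n$.

*Theorem 4:* There is $c_0>0$ with the following property. Suppose that at the islanding time $t=0$,

$$x=(1,\dots,1,0),\qquad\bar y\in[2,3],\qquad\mathcal D_{\bar y}\le c_0. \tag{15}$$

Then in every compliant run the mismatch is at least $\delta$ throughout $[0,n/\delta]$. The number of broadcasts by each participant in this interval is at least

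$$\tfrac13\exp\left(\frac{\nu n}{2\delta}\right)-1. \tag{16}$$

If $\delta<\lambda_2\sqrt{c_0}$, then (15) holds after any sufficiently long compliant operation in network-connected mode.

The proof is in Appendix E.

*Remark 3:* Fix the graph, the parameters and $Q_i(0)=q>0$, with $\mu=M=1$. For every sufficiently large fixed $A_0$, the dynamic trigger satisfies

$$\sup_{A\le A_0}N_\varepsilon=\exp(\Theta(1/\varepsilon)).$$

The upper bound is (13). For small $q$, the lower bound is (16) with $\delta=2\varepsilon$, since $A=O(\sqrt n)$ under (15). For other $q$, multiply the capacities, loads, linear cost coefficients and states by a common factor, and $Q$ by its square. This maps runs to runs.

*Remark 4:* On bounded-degree expanders, $\nu$ and $c_0$ can be chosen independently of $n$. One fixed small import then forces $\exp(\Omega(n))$ broadcasts per participant before the mismatch is halved. Either schedule in Theorem 3 needs $O(n)$.

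*Remark 5:* On a fixed graph, switch from the network-connected equilibrium with $Q_i(0)=\delta^2$. Then $\rho=O(\delta)$, so (11) bounds silent intervals by $O(e^{-\nu t})$ on a window of length $n/\delta$. The lower bound in [1, eq. (82)] has order $e^{-\beta t/2}$. If $\theta\le\nu_0$, the two rates differ by $1/(2\vartheta_5)$. The exponent in that bound cannot be improved by more than this amount.

### B. Comparison With the Static Trigger

Take a ring of $n\ge10$ identical participants, with carriers power, heat and gas. Set

$$\Omega_i=[0,1]\times\{0\}\times\{0\},\qquad d_i=(1-\varepsilon,0,0),\qquad W_i(x)=\tfrac12x^T\operatorname{diag}(M,1,1)x. \tag{17}$$

Heat and gas are balanced, but their price estimates may initially disagree.

*Theorem 5:* Fix any parameters that are admissible for $\mu=1$, are common to all participants, and have $\vartheta_2>0$. There are $M>1$ and an initial deviation from equilibrium, both independent of $\varepsilon$, such that, as $\varepsilon\to0$,

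$$N_\varepsilon^{\rm static}=O(\log(1/\varepsilon)),\qquad N_\varepsilon^{\rm dynamic}=\exp(\Omega(1/\varepsilon)).$$

This holds for every fixed common value $Q_i(0)\ge0$. The implied constants may depend on all the fixed data.

The proof is in Appendix F.

*Remark 6:* The first intervals of the dynamic trigger are longer, in agreement with [3]. The extra delay makes the power price overshoot onto a plateau that the static trigger never visits. Since $Q_i(0)=0$ is allowed, the effect is not caused by a large initial trigger variable. Unlike Theorem 4, this example uses exact symmetry.

## V. Conclusion

With fixed admissible parameters and common curvature bounds, the dynamic trigger of [1] has worst-case cost $\exp(\Theta(1/\varepsilon))$ on bounded instances. A single mode switch attains this cost, and on a symmetric example the static trigger needs only logarithmically many broadcasts where the dynamic one needs exponentially many. Including the local price velocity in the threshold restores a polynomial bound.

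## Appendix

### A. Preliminary Estimates

For a fixed price $p$, write

$$u=x-X(p),\qquad w=\Pi z-Z(p),\qquad e=\hat y-y,\qquad f=\hat z-z.$$

Since $LZ(p)=d-X(p)+\mathbf 1g(p)$, equation (4) becomes

$$\dot y=-L(\hat y+w+f)-u-\mathbf 1g(p),\qquad\dot w=L\hat y. \tag{18}$$

Let $K=\kappa(L)$, where $\kappa(\lambda)=\min\{1/4,\,3\mu\lambda/2\}$. Define

$$B_p=\sum_i\left[\psi_i(X_i(p))-\psi_i(x_i)+\nabla\psi_i(x_i)^Tu_i\right],$$

$$U_p=B_p+\tfrac12\|\Pi y\|^2+\tfrac12\|w\|^2+y^TKw+\sum_iQ_i,\qquad V_p=U_p+\tfrac n2\|\bar y-p\|^2.$$

The Bregman term and the use of a cross term follow [1], [14]. Here the cross term is weighted by eigenvalue, and $p$ need not be optimal. Since $K\mathbf 1=0$, $\|K\|\le1/4$ and $\frac\mu2\|u\|^2\le B_p\le\frac M2\|u\|^2$, we have $c\mathcal D_p\le U_p\le C\mathcal D_p$.

*Lemma 1:* For all sufficiently small $\sigma\ge0$, every compliant run satisfies, for every $p$,

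$$\|e\|^2+\|f\|^2\le C(\mathcal D_p+\sigma n\|g(p)\|^2),\qquad\|\dot y\|^2+\|\dot z\|^2\le C(\mathcal D_p+n\|g(p)\|^2). \tag{19}$$

Outside a null set of times that does not depend on $p$,

$$\dot V_p\le-c\mathcal D_p-ng(p)^T(\bar y-p)+C\sigma n\|g(p)\|^2. \tag{20}$$

For $\sigma=0$, the term $-c\mathcal D_p$ can be replaced by $-2\nu U_p$, with $\nu$ as in Theorem 1.

*Proof:* By (8) and $e^TLe\le2\sum_i|\mathcal N_i|\|e_i\|^2$,

$$\sum_iE_i\ge\frac{\|e\|^2}{2\mu}+\frac52e^TLe+2f^TLf,\qquad\sum_iY_i=\frac12\hat y^TL\hat y+\sigma\|\dot y\|^2. \tag{21}$$

Thus $\frac12\hat y^TL\hat y\le y^TLy+\frac25\sum_iE_i$. Summing (7) gives

$$\|e\|^2+\|f\|^2\le\sum_iE_i\le C(\mathcal D_p+\sigma\|\dot y\|^2).$$

Together with (18), this proves (19) for small $\sigma$.

Equations (6) and (7) imply $\dot Q_i\le-\theta Q_i+Y_i-E_i$. Also, $p-\nabla W_i(X_i(p))\in N_{\Omega_i}(X_i(p))$. Hence (3) and monotonicity of the normal cone give

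$$\dot B_p=\sum_iu_i^TH_i\dot x_i\le u^T(\hat y-\mathbf 1p)-\mu\|u\|^2.$$

Differentiate $V_p$ using these two inequalities, (18) and (21), and expand in an orthonormal eigenbasis of $L$. The resulting upper bound is

$$-\theta\sum_iQ_i-ng(p)^T(\bar y-p)+\sigma\|\dot y\|^2$$

plus one term for each basis vector. For a basis vector with eigenvalue $\lambda$, let $a$ be the coordinate of $\hat y$, and reuse $u,w,e,f$ for the other coordinates. Its term is

$$-\mu u^2+u(e-\kappa w)-\frac{e^2}{2\mu}-\lambda\Phi_{\kappa,0}, \tag{22}$$

where $\kappa=\kappa(\lambda)$ and

$$\begin{aligned}\Phi_{\kappa,\gamma}={}&(\tfrac12-\kappa)a^2+\kappa(1-\tfrac\gamma2)w^2+\tfrac52e^2+2f^2+af\\&-(1-\kappa)ae-(1-\gamma)ew-ef+\kappa aw+\kappa fw.\end{aligned}$$

Apply $u(e-\kappa w)\le\frac34\mu u^2+(e-\kappa w)^2/(3\mu)$. For $\lambda=0$, this bounds (22) by $-\mu u^2/4$. For $\lambda>0$, it bounds (22) by

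$$-\tfrac\mu4u^2-\lambda\Phi_{\kappa,\gamma},\qquad\gamma=\frac{2\kappa}{3\mu\lambda}\in(0,1].$$

By the definition of $\kappa$, either $\kappa=1/4$ or $\gamma=1$. With $\ell=a+\frac12w-\frac32e+2f$, direct expansion gives

$$\Phi_{0,1}=\tfrac12(a-e+f)^2+2e^2+\tfrac32f^2,$$

$$4\Phi_{1/4,0}=\ell^2+\tfrac1{12}(3w-5e-2f)^2+\tfrac13(17e^2+ef+11f^2),$$

$$4\Phi_{1/4,1}=\ell^2+\tfrac14(w+3e-2f)^2+\tfrac{11}2e^2+5ef+3f^2.$$

The first form is nonnegative, and the other two are positive definite. The form $\Phi_{\kappa,\gamma}$ is affine in each index. Therefore, in both cases,

$$\Phi_{\kappa,\gamma}\ge c'\kappa(a^2+w^2+e^2+f^2)$$

for an absolute constant $c'>0$. The coordinate of $y$ is $a-e$. So the terms (22) sum to at most $-c_1(\|u\|^2+\|\Pi y\|^2+\|w\|^2)$, where $c_1=c_1(\mu,\lambda_2)>0$.

This proves the claim for $\sigma=0$, with $\nu_0=c_1/\max\{M,1\}$. For small $\sigma>0$, bound $\sigma\|\dot y\|^2$ by (19) and absorb the resulting multiple of $\mathcal D_p$. ∎

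### B. Proof of Theorem 1

The functions $U_p$ and $\mathcal D_p$ are the same for all $p\in P$. Denote them by $U$ and $\mathcal D$.

At time $t$, apply Lemma 1 with the fixed price $p=\bar y(t)$. Both $\bar y-p$ and the derivative of $\|\bar y-p\|^2$ vanish at that time. Hence $\dot U\le-2\nu U$ almost everywhere, and

$$\mathcal D(t)\le C\mathcal D(0)e^{-2\nu t}.$$

With (19), this gives the first two bounds in (10).

By (18), $\dot{\bar y}-v=-\frac1n\sum_iu_i$. After enlarging $C_0$, integration gives

$$\|\bar y(t')-\bar y(t)-(t'-t)v\|\le\rho e^{-\nu t}\qquad(0\le t\le t'\le T). \tag{23}$$

This includes the third bound in (10).

If participant $i$ is silent on $(t,t')$, both $\bar y(t)$ and $\bar y(t')$ lie within $\rho e^{-\nu t}$ of its held price. Combining this with (23) proves (11). Finally, $N$ broadcasts divide $(T/2,T)$ into at most $N+1$ silent intervals, which proves (12). ∎

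### C. Proof of Theorem 2

We allow small $\sigma\ge0$ in Steps 1–3, for use in Appendix D. Taking $p=p^*$ in Lemma 1 shows that $V_{p^*}$ is nonincreasing. By (2) and (19), the quantities

$$R,\qquad\sqrt n\|\bar y-p^*\|,\qquad\|\dot y\|,\qquad\|\dot z\|,\qquad\|\nabla W(x)-\mathbf 1\bar y\|$$

are all at most $CA$. Here $\nabla W(x)$ stacks the local gradients.

*Step 1: Comparison with the centralized price flow.* Fix $t_0$ and put $R_0=R(t_0)$. Let $\dot p=-g(p)$ with $p(t_0)=\bar y(t_0)$. The path $X(p(t))$ is locally Lipschitz. Write $\phi$ for its speed. By (2), almost everywhere,

$$\mu\phi^2\le-\frac n2\frac d{dt}\|g(p)\|^2.$$

Thus $\|g(p)\|$ is nonincreasing, and

$$\int_{t_0}^\infty\phi^2\le CR_0^2,\qquad n\int_{t_0}^\infty\|g(p)\|^2\le n\big(F(p(t_0))-F(p^*)\big)\le CAR_0. \tag{24}$$

Now differentiate $V_{p(t)}$. The motion of $p$ in $\frac n2\|\bar y-p\|^2$ contributes $ng(p)^T(\bar y-p)$, which cancels the middle term of (20). The motions of $X(p)$ and $Z(p)$ contribute at most $C\phi\sqrt{\mathcal D_p}$. Young's inequality and (24) yield

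$$V_{p(t)}(t)+c\int_{t_0}^t\mathcal D_p\le CR_0^2+C\sigma AR_0. \tag{25}$$

By (2), $R^2\le C(V_p+n\|g(p)\|^2)$. Therefore

$$R(t)^2\le CR_0^2+C\sigma AR_0\qquad(t\ge t_0). \tag{26}$$

*Step 2: The lag of the Newton flow.* Put $\zeta=\hat y-\mathbf 1\bar y$ and

$$G=\sum_i\left[W_i(x_i)-\bar y^Tx_i+W_i^*(\bar y)\right]\ge0.$$

Convexity gives $G\le(\nabla W(x)-\mathbf 1\bar y)^T(x-X(\bar y))$, so $G(t_0)\le CAR_0$.

Wherever $x_i$ is differentiable, $\dot x_i$ is orthogonal to $N_{\Omega_i}(x_i)$. Hence (3) gives

$$\dot G=\zeta^T\dot x-\sum_i\dot x_i^TH_i\dot x_i+(X(\bar y)-x)^T\mathbf 1\dot{\bar y}.$$

Inclusion (3) also says that $x_i=X_i(\hat y_i-H_i\dot x_i)$. Thus $\|x-X(\bar y)\|\le C(\|\dot x\|+\|\zeta\|)$. Young's inequality and (19) now give

$$\dot G\le-c\|x-X(\bar y)\|^2+C(\mathcal D_p+n\|g(p)\|^2).$$

By (24) and (25), it follows that $\int_{t_0}^\infty\|x-X(\bar y)\|^2\le CAR_0$.

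*Step 3: The rate.* Both $\|Z(\bar y)-Z(p)\|$ and $\sqrt n\|g(\bar y)-g(p)\|$ are at most $C\|X(\bar y)-X(p)\|$. Hence

$$R^2\le C\left(\mathcal D_p+n\|g(p)\|^2+\|x-X(\bar y)\|^2\right).$$

Put $I(t)=\int_t^\infty R^2$. Steps 1 and 2 show that $I(t_0)\le CAR(t_0)$ for every $t_0$. While $I>0$, this gives $(1/I)'\ge(CA)^{-2}$, and so $I(t)\le CA^2/t$. Consequently,

$$R(t_0)\le CA/t\quad\text{for some }t_0\in[t/2,t]. \tag{27}$$

By (26), $R(t)\le CA/t$ if $\sigma=0$, and $R(t)\le CA/\sqrt t$ if $\sigma>0$. In both cases, (2) gives

$$\mu\|X(\bar y)-x^*\|^2\le ng(\bar y)^T(\bar y-p^*)\to0.$$

Therefore $x\to x^*$.

*Step 4: The count.* This step is the argument of [1, Appendix D]. A broadcast by the dynamic trigger requires $\vartheta_5E_i\ge Q_i$. A time $h$ after the previous broadcast, $E_i\le CA^2h^2$. By (9), consecutive broadcasts of one participant in $[0,T]$ are at least $c\sqrt q\,e^{-\beta T/2}/A$ apart. The speed bound holds up to any first accumulation time, so no such time exists. This also proves (13). ∎

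### D. Proof of Theorem 3

Let $\Lambda=\max_i\max\{\vartheta_{3,i}/\sigma,\,4|\mathcal N_i|\vartheta_{4,i}\}$. Then

$$\vartheta_{3,i}\|\dot y_i\|^2+\vartheta_{4,i}\|\dot z_i\|^2\le\Lambda Y_i.$$

Suppose that participant $i$ broadcasts at $t_k$ with $Q_i(t_k)>0$, and is then silent for time $h$. Put $J=\int_{t_k}^{t_k+h}Y_i$. By Cauchy-Schwarz, $E_i\le\Lambda hJ$ on this interval. Solving (6) gives

$$Q_i(t_k+h)>\vartheta_2(e^{-\vartheta_1h}-\Lambda h^2)J.$$

Choose $h_0>0$ with $\vartheta_2(e^{-\vartheta_1h_0}-\Lambda h_0^2)\ge\vartheta_5\Lambda h_0$. Then $Q_i>\vartheta_5E_i$ for all $h\le h_0$, whatever the neighbors do.

By induction, $Q_i$ stays positive and the dynamic trigger waits at least $h_0$. The same estimate shows that the schedule of period $h_0$ is compliant. For both schedules, the first count follows from (27), and the second from $R(t)\le CA/\sqrt t$. Convergence was proved in Step 3 above. ∎

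### E. Proof of Theorem 4

Choose $c_0$ so that Theorem 1 applies with $\rho=1/2$. Put $P=[1,5]$ and $T=n/\delta$.

As long as $\bar y$ has stayed in $P$ and $t\le T$, (10) places it in $[3/2,9/2]$. By continuity, it stays in $P$ on all of $[0,T]$. By (10) again, every held price lies in $[1,5]$. Generator $n$ therefore remains off, and the mismatch is at least $\delta$. Since $\|v\|T=1$, (12) gives (16).

For the last claim, apply Theorem 2 in network-connected mode, where $2+\delta$ is the unique clearing price. With (19), it shows that all $y_i$ and $\hat y_i$ tend to $2+\delta$, and that $Q_i\to0$. By (3), the generators reach the bounds in (15) in finite time and stay there.

Let $o$ be the neighbor of the MN agent, and let $\mathbf e_o$ be its coordinate vector. The equilibrium equation of the MN agent gives $z_o-z_0\to\delta$. For the islanded Laplacian, this means $Lz\to d-x-\delta\mathbf e_o$. The islanded quantity $\mathcal D_{\bar y}$ therefore tends to

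$$\delta^2\|L^+\mathbf e_o\|^2\le\delta^2/\lambda_2^2<c_0.$$

Thus (15) holds at all sufficiently late times. ∎

### F. Proof of Theorem 5

*Step 1: Construction.* Identify the heat-gas plane with $\mathbb C$. Put

$$\omega=e^{2\pi\mathrm i/n},\qquad\lambda=|1-\omega|^2<0.4,\qquad s=\lambda e^{2\pi\mathrm i/3},$$

$$h_s=[2\lambda(\vartheta_3+\vartheta_4)]^{-1/2},\qquad\chi(t)=\frac t{1-e^{-t}},\qquad M=\left(1+\sqrt{\chi(h_s)}\right)^2.$$

The function $\chi$ is strictly increasing, with $1<\chi(t)\le1+t$ for $t>0$. Since $\vartheta_3+\vartheta_4\ge18$,

$$M\lambda\le(4+2h_s)\lambda\le4\lambda+\sqrt\lambda/3<2. \tag{28}$$

Initialize the heat-gas coordinates by $y_j=\omega^j$ and $z_j=(\lambda/s)\omega^j$. Give all participants the same power coordinates $x^{\rm p},y^{\rm p}$, with $z^{\rm p}=0$. Describe them by the price and supply deficits

$$\eta=M(1-\varepsilon)-y^{\rm p},\qquad b=1-\varepsilon-x^{\rm p}.$$

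Take $\varepsilon\le1/2$, $\eta(0)=r$ and $b(0)=r/\sqrt M$, where $r\in(0,1/2)$ is chosen small below. Everyone broadcasts at time zero.

Call the interval between consecutive broadcasts a *hold*. The vector $(\omega^j)_j$ is an eigenvector of $L$ with eigenvalue $\lambda$, and $s^2+\lambda s+\lambda^2=0$. Hence the heat-gas coordinates satisfy $\dot y_j=s\hat y_j$ and $\dot z_j=s\hat z_j$. All participants have the same $E_i,Y_i,Q_i$, so they broadcast together and this form persists.

A hold of length $h$ multiplies the squared heat-gas amplitude $S^2$ by

$$|1+sh|^2=1-\lambda h+\lambda^2h^2\ge\max\{3/4,\,e^{-\lambda h}\}. \tag{29}$$

Consider a hold that starts with amplitude $S$, deficit $\eta_0>0$ and ratio $k=b/\eta_0>0$. At time $t$ into it,

$$Y_i=\lambda S^2/2,\qquad E_i=Y_it^2/h_s^2+\vartheta_3(\eta_0-\eta)^2. \tag{30}$$

While the power bounds are inactive, $\dot\eta=-b$ and $\dot b=\eta_0/M-b$. These equations do not involve $\varepsilon$. Their solution is

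$$\frac b{\eta_0}=ke^{-t}+\frac{1-e^{-t}}M,\qquad\frac\eta{\eta_0}=1-k(1-e^{-t})-\frac{t-1+e^{-t}}M. \tag{31}$$

Using $(\sqrt M-1)^2=\chi(h_s)$, we obtain

$$\frac{b-k\eta}{\eta_0}=\frac{k(1-e^{-t})}M\left[\chi(t)-\chi(h_s)+\left(\sqrt{Mk}-\frac1{\sqrt k}\right)^2\right]. \tag{32}$$

Up to the first zero of $\eta$, (31) gives $0<b\le r$. So the power bounds are indeed inactive, and $\eta$ decreases.

*Step 2: The static trigger.* By (30), every hold has length at most $h_s$. Suppose that a hold starts with $1/M\le k\le1/\sqrt M$. By (31), $b\ge\eta_0/M\ge\eta/M$.

The quantity $b-\eta/\sqrt M$ is increasing in $k$. At $k=1/\sqrt M$ it is nonpositive, by (32). Thus $\eta\ge\sqrt Mb>0$ throughout the hold, and the ratio remains in the same range.

By induction, $0<b\le\eta\le re^{-t/M}$, where $t$ now denotes total time. Equations (28) and (29) give $\eta_0\le rS$ at the start of every hold. Choose $r$ with $\vartheta_3r^2\le3\lambda/8$. The last term of $E_i$ in (30) is then at most $3Y_i/4$, so every hold lasts at least $h_s/2$. The mismatch is $nb\le nre^{-t/M}$, and therefore $N_\varepsilon=O(\log(1/\varepsilon))$.

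*Step 3: The dynamic trigger overshoots.* Suppose that the last term of $E_i$ in (30) has been at most $\gamma Y_i$ during a hold. Since $Q_i\ge0$ at its start, a broadcast at time $t$ into the hold requires

$$\vartheta_5\left(\frac{t^2}{h_s^2}+\gamma-1\right)\ge\vartheta_2\int_0^te^{-\vartheta_1(t-\tau)}\left(1-\gamma-\frac{\tau^2}{h_s^2}\right)d\tau.$$

For $\gamma=0$, this fails strictly at every point of $[0,h_s]$, because $\vartheta_2>0$. By compactness, there are $\gamma>0$ and $h_d>h_s$ for which it fails on $[0,h_d]$. Put

$$\alpha=(1-e^{-h_d})\frac{\chi(h_d)-\chi(h_s)}M>0.$$

Choose an integer $J\ge1$, and then decrease $r$, so that

$$(1+\alpha)^{J-1}(1-e^{-h_d})\ge\sqrt M,\qquad\vartheta_3r^2\le\frac{\gamma\lambda}2\left(\frac34\right)^J.$$

By (29), each of the first $J$ holds that ends with $\eta>0$ lasts at least $h_d$. By (32) and $\eta\le\eta_0$, such a hold multiplies $k$ by at least $1+\alpha$. If the first $J-1$ holds end in this way, the next starts with $k(1-e^{-h_d})\ge1$. Then (31) forces $\eta$ to vanish within it. A hold that never ends also forces $\eta$ to vanish.

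Thus $\eta$ reaches zero in finite time, with $\dot\eta=-b<0$. At a slightly later time $t_1$, we have $\eta(t_1)=-\Delta<0$, and $b$ is still positive. No power bound has been active, so $t_1$ and $\Delta$ do not depend on $\varepsilon$.

*Step 4: The return along the plateau.* For $\varepsilon\le\Delta/(2M)$, the power price at $t_1$ is at least $M+\Delta/2$. Since $x^{\rm p}\le1$, it can fall at speed at most $\varepsilon$. The mean price therefore remains in the plateau $P=[M,\infty)\times\mathbb R^2$ for a further time $T=\Delta/(2\varepsilon)$.

This plateau has $\|v\|=\varepsilon$. Also, $\mathcal D_{\bar y(t_1)}(t_1)$ is bounded independently of $\varepsilon$, so Theorem 1 applies from $t_1$ with a fixed $\rho$. By (12), each participant makes at least

$$\frac\Delta{12\rho}\exp\left(\frac{\nu\Delta}{4\varepsilon}\right)-1$$

broadcasts by time $t_1+T$. By (10), the mismatch at that time is at least $n\varepsilon-\sqrt n\rho e^{-\nu T}$, which exceeds $\varepsilon$ for small $\varepsilon$. All these broadcasts therefore count toward $N_\varepsilon$. ∎
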